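\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Simple Consistency Proof for Boosting\\ with the Conditional Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CB-AdaBoost is a version of AdaBoost in which each training label carries a confidence estimated from its nearest neighbors. Xiao, Luo, Zhong and Dang stated that it is strongly Bayes consistent when stopped after $n^{1-a}$ rounds. This article gives a short and complete proof of their theorem by passing from the exponential loss to the classification error on the training sample, before any uniform convergence is used. This order has two advantages. (1) The proof needs no truncation, no uniform law for the exponential loss and no growing sequence of reference functions. (2) The confidences only have to converge on average, at no particular rate. The optimization and nearest neighbor estimates are proved directly, and only textbook facts are quoted. The result holds for all stopping times with $t_n\to\infty$ and $t_n\ln n/n\to0$.
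\end{abstract}

\section{Introduction}
AdaBoost \cite{FS97} builds a classifier by greedily minimizing an exponential loss over combinations of base classifiers. It can overfit when the classes overlap or the labels are noisy. To reduce this effect, Xiao et al.\ \cite{XLZD} estimate the probability that each label is correct and minimize the resulting conditional risk. They call the method CB-AdaBoost. Their main theorem, Proposition~4 of \cite{XLZD}, says that with $k$-nearest neighbor (KNN) confidences and early stopping, its error converges almost surely to the Bayes risk. Our purpose is to give a simpler proof of this theorem.

\subsection{Related Work}
The earlier work relevant here falls into three groups.

The first concerns consistency of boosting. Lugosi and Vayatis \cite{LV04} and Zhang and Yu \cite{ZY05} treated regularized versions. Bartlett and Traskin \cite{BT07} treated AdaBoost itself, stopped after $n^{1-a}$ rounds, and the argument of \cite{XLZD} is built on their lemmas. The simplest proof for AdaBoost that we know is that of Schapire and Freund \cite[Ch.~12]{SF12}. The proofs in \cite{XLZD,BT07,SF12} share one plan. They truncate the output, prove uniform convergence of the truncated exponential loss, and finally apply a calibration inequality \cite{Z04,BJM06} to the true distribution. When the training error can be driven to zero there is an easier plan, which only needs a VC bound for the classification error. It appears in \cite{FS97} and in the separable case of Telgarsky \cite{T13}.

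The second group concerns greedy optimization. Jones \cite{J87} proved convergence of projection pursuit from square summability of its steps. Bickel et al.\ \cite{BRZ06} obtained a logarithmic rate for boosting, and Mukherjee et al.\ \cite{MRS13} obtained a polynomial one.

The third group concerns estimated labels. Stone \cite{S77} proved universal consistency of KNN regression, and Devroye et al.\ \cite{DGKL94} proved almost sure convergence of its integrated error. Bahri and Jiang \cite{BJ21} studied KNN averages as soft training labels. Morad et al.\ \cite{MSE26} analyzed gradient methods using the observation that training on the true class probabilities is an interpolation problem.

\subsection{An overview of the proposed proof}
We show that the easier plan works for CB-AdaBoost even when the classes overlap. Since the KNN labels are close to the true class probabilities, the minimum of the training loss over \emph{all} functions tends to the optimal exponential risk. One fixed combination of base classifiers nearly attains this minimum, and so the algorithm does too. The output therefore nearly minimizes the loss at most individual sample points. This forces it to agree with the Bayes rule at most of the sample points where that rule matters. A VC bound then transfers the agreement to the true distribution.

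This gives the following contributions.
\begin{itemize}
\item A proof without truncation. Uniform convergence is used once, for a class of sets, and there are no auxiliary rates to balance.
\item A direct treatment of the KNN error on the training points. It replaces a step of \cite{XLZD} that is not valid as written.
\item A slightly wider range of stopping times.
\end{itemize}

\subsection{Outline of the paper}
Section~\ref{sec:review} recalls the algorithm. Section~\ref{sec:sample} proves the estimates on the training sample and compares them with earlier ones. Section~\ref{sec:consistency} states the theorem, and Section~\ref{sec:conclusion} discusses its limits. The Appendix completes the proof.

\section{Review of CB-AdaBoost Algorithm}\label{sec:review}
Let $(x_1,y_1),(x_2,y_2),\dots$ be independent copies of a pair $(X,Z)$ in $\R^p\times\{-1,1\}$. The first $n$ form the training set. Let $\cN_i$ index the $k=k_n$ nearest neighbors of $x_i$ in this set, where $i$ itself may be either included or left out. The confidence of $y_i$ and the corresponding soft label are
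\[
\hat\gamma_i=\frac1k\sum_{j\in\cN_i}I(y_j=y_i),\quad
\hat\mu_i=(2\hat\gamma_i-1)y_i=\frac1k\sum_{j\in\cN_i}y_j.
\]
Distance ties are broken by the rule of \cite{DGKL94}, whose theorem is the one invoked in \cite{XLZD}. Each instance receives an independent uniform mark $\tau_i\in[0,1]$, and among points equally far from $x_i$, those with smaller $|\tau_j-\tau_i|$ come first.

For $v\in[-1,1]$ and $s\in\R$, put $\ell(v,s)=\cosh s-v\sinh s$. The training loss of CB-AdaBoost is
\begin{align*}
\hat R(f)&=\frac1n\sum_{i=1}^n\big[\hat\gamma_ie^{-y_if(x_i)}+(1-\hat\gamma_i)e^{y_if(x_i)}\big]\\
&=\frac1n\sum_{i=1}^n\ell(\hat\mu_i,f(x_i)).
\end{align*}
Let $\cH$ be a class of base classifiers $h:\R^p\to\{-1,1\}$. As in the derivation in \cite{XLZD}, and as in \cite{BT07}, round $t$ minimizes $\hat R(f_{t-1}+\beta h)$ over $h\in\cH$ and $\beta\in\R$. We may therefore assume $\cH=-\cH$, since adding the negatives keeps the VC dimension finite. The procedure is then the following.

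\begin{algorithm}{CB-AdaBoost}
\begin{tabbing}
\texttt{Input}: $(x_i,y_i,\hat\gamma_i)_{i=1}^n$ and the number of rounds $T$.\\
\texttt{Initialize}: $f_0=0$.\\
\texttt{For} \= $t=1$ \texttt{To} $T$\\
\> \texttt{1} \= Put $w_{1i}=\hat\gamma_ie^{-y_if_{t-1}(x_i)}$ and\\
\>\> $w_{2i}=(1-\hat\gamma_i)e^{y_if_{t-1}(x_i)}$;\\
\> \texttt{2} \> Choose $h_t\in\cH$ to maximize\\
\>\> $G_t(h)=\frac1n\sum_i(w_{1i}-w_{2i})y_ih(x_i)$;\\
\> \texttt{3} \> Choose $\beta_t$ to minimize $\hat R(f_{t-1}+\beta h_t)$;\\
\> \texttt{4} \> Put $f_t=f_{t-1}+\beta_th_t$;\\
\texttt{End For}\\
\texttt{Output}: $\sign(f_T)$, where $\sign(0)=1$.
\end{tabbing}
\end{algorithm}

Write $r_t=\hat R(f_t)$ and $c_t=G_t(h_t)\ge0$. We have $r_0=1$ and
$\hat R(f_{t-1}+\beta h)=r_{t-1}\cosh\beta-G_t(h)\sinh\beta$.
Step 3 thus gives $\tanh\beta_t=c_t/r_{t-1}$, so that
\begin{equation}\label{eq:step}
r_t^2=r_{t-1}^2-c_t^2,\qquad \sinh\beta_t=c_t/r_t.
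\end{equation}
The step is infinite only if $h_t(x_i)=\hat\mu_i$ for all $i$. In that case the algorithm returns $h_t$, which we record as $f_T=Th_t$.

\section{Analysis on the Training Sample}\label{sec:sample}
Besides the strong law of large numbers and the Borel--Cantelli lemma, we use three textbook facts \cite[Chs.~9, 12, 13]{DGL96}, under the usual measurability conventions.
\begin{itemize}
\item[(F1)] If a function $F$ of $n$ independent variables changes by at most $b$ when one variable changes, then $P(F>\E F+\epsilon)\le\exp(-2\epsilon^2/(nb^2))$.
\item[(F2)] A class of VC dimension $V$ produces at most $(n+1)^V$ patterns on $n$ points. The half-spaces through the origin of $\R^t$ have VC dimension $t$.
\item[(F3)] Let $P_n$ be the empirical measure of $n$ independent draws from $P$. If a class of sets produces at most $S$ patterns on any $n$ points, then $\sup_A|P_n(A)-P(A)|>\epsilon$ with probability at most $8Se^{-n\epsilon^2/32}$.
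\end{itemize}

\subsection{The excess conditional risk}
Since $\inf_s\ell(v,s)=\sqrt{1-v^2}$, the excess
\[
\Delta(v,s)=\ell(v,s)-\sqrt{1-v^2}
\]
is nonnegative. For all $u,v\in[-1,1]$ and $s\in\R$,
\begin{equation}\label{eq:cal}
us\le0\quad\Longrightarrow\quad |u|\le|u-v|+\sqrt{2\Delta(v,s)}.
\end{equation}
Indeed, if $uv\le0$ then $|u|\le|u-v|$. Otherwise $vs\le0$, so $\ell(v,s)\ge1$ and $\Delta(v,s)\ge1-\sqrt{1-v^2}\ge v^2/2$.

\subsection{Convergence of the algorithm}
Let $\cF_\lambda$ be the set of finite sums $\sum_j\alpha_jh_j$ with $h_j\in\cH$ and $\sum_j|\alpha_j|\le\lambda$.

\medskip\noindent{\bf Proposition 1}. {\em For every sample, every $\bar f\in\cF_\lambda$ and every $T\ge2$,}
\[
\hat R(f_T)\le\hat R(\bar f)+(\lambda+1)^{1/2}(\ln T)^{-1/4}.
\]

\noindent{\bf Proof}. After an infinite step $\hat R(f_T)=e^{-T}$, and the claim is clear. Otherwise let $\epsilon=r_T-\hat R(\bar f)$. We may assume $\epsilon>0$, so $\epsilon\le r_t\le1$ for $t\le T$. By (\ref{eq:step}), $\sum_tc_t^2\le1$ and $0\le\beta_t\le c_t/\epsilon$. The Cauchy--Schwarz inequality gives $\sum_{s<t}\beta_s\le\sqrt t/\epsilon$. Now $\hat R$ is convex, its derivative at $f_{t-1}$ is the linear functional $-G_t$, and $|G_t|\le c_t$ on $\cH$. Hence
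\begin{align}
\epsilon&\le\hat R(f_{t-1})-\hat R(\bar f)\le G_t(\bar f-f_{t-1})\nonumber\\
&\le c_t(\lambda+\sqrt t/\epsilon)\le c_t(\lambda+1)\sqrt t/\epsilon.\label{eq:gap}
\end{align}
Thus $\epsilon^4/t\le(\lambda+1)^2c_t^2$. Summing over $t\le T$ gives $\epsilon^4\ln T\le(\lambda+1)^2$. \hfill$\square$

\subsection{Accuracy of label confidence}
We first check that no label is used too often.

\medskip\noindent{\bf Proposition 2}. {\em There is a constant $C=C(p)$ such that, almost surely, each index $j$ lies in at most $Ck$ of the sets $\cN_i$.}

\medskip\noindent{\bf Proof}. Partition $\R^p\setminus\{x_j\}$ into $C_0(p)$ cones with apex $x_j$, so that any two rays of one cone make an angle less than $\pi/3$. This sorts the indices $i$ with $x_i\ne x_j$ into $C_0$ groups. Sort the other indices $i\ne j$ into two more groups by the sign of $\tau_i-\tau_j$.

Within a group, keep only the indices that have $j$ as a neighbor. Let $i$ be one farthest from $j$, measured by $x$ in a cone and by $\tau$ in the last two groups. Every other kept index is strictly closer to $i$ than $j$ is. In a cone this follows from the law of cosines, and in the last two groups its mark lies between $\tau_i$ and $\tau_j$. These indices therefore lie in $\cN_i$ along with $j$, so at most $k$ indices were kept. Allowing for $i=j$, we can take $C=C_0+3$. \hfill$\square$

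\medskip
Let $\mu(x)=\E[Z\mid X=x]$.

\medskip\noindent{\bf Proposition 3}. {\em If $k_n\to\infty$ and $k_n/n\to0$, then}
\[
d_n:=\frac1n\sum_{i=1}^n|\hat\mu_i-\mu(x_i)|\longrightarrow0\quad\text{a.s.}
\]

\noindent{\bf Proof}. Identify a function with its vector of values on the sample. Write $\|v\|_n=\frac1n\sum_i|v_i|$ and $(Wv)_i=\frac1k\sum_{j\in\cN_i}v_j$. Proposition 2 gives $\|Wv\|_n\le C\|v\|_n$. Fix $\epsilon>0$ and a uniformly continuous $\phi:\R^p\to[-1,1]$ with $\E|\mu(X)-\phi(X)|<\epsilon$. Since $\hat\mu=Wy$,
\[
d_n\le\|W(y-\mu)\|_n+\|W\phi-\phi\|_n+(C+1)\|\mu-\phi\|_n.
\]
By the strong law, the last term is eventually below $(C+1)\epsilon$.

Given the points and marks, the variables $y_j-\mu(x_j)$ are independent and centered, with variance at most one. So the first term has conditional mean at most $k^{-1/2}$. Changing one label changes it by at most $2C/n$. By (F1), it exceeds $k^{-1/2}+\epsilon$ with probability at most $e^{-n\epsilon^2/(2C^2)}$. Its upper limit is therefore at most $\epsilon$ almost surely.

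For the middle term, choose $\rho>0$ so that $\phi$ varies by at most $\epsilon$ over distance $\rho$. Choose $J$ cubes of diameter $\rho$ whose union has probability greater than $1-\epsilon$. If one of them contains $x_i$ and more than $k$ sample points in all, then $|(W\phi-\phi)_i|\le\epsilon$. Eventually at most $Jk+\epsilon n$ indices remain, and each has $|(W\phi-\phi)_i|\le2$. Since $k/n\to0$, this term has upper limit at most $3\epsilon$.

Altogether $\limsup d_n\le(C+5)\epsilon$ almost surely. \hfill$\square$

\subsection{Relationship to previous work}
The ingredients above are adaptations of known ideas. Inequality (\ref{eq:cal}) is the calibration bound of \cite{Z04}, with an allowance for an inexact class probability. Proposition 1 is a short form of the argument of \cite{J87,BRZ06}, and is weaker than the bound of \cite{MRS13}. Propositions 2 and 3 carry the cone argument and decomposition of \cite{S77} over to the empirical norm, with (F1) used as in \cite[Ch.~11]{DGL96}. The simplification comes from applying (\ref{eq:cal}) at the sample points, which makes these weak statements sufficient.

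By contrast, \cite{XLZD} truncates at a level of order $\ln n$. This multiplies the error of each confidence by a power of $n$, so a rate is required. The proof there uses a bound of the form $P(|\hat\gamma_i-\gamma_i|>\epsilon)\le e^{-cn\epsilon^2}$ for each $i$, where $\gamma_i$ is the true confidence, and attributes it to \cite{DGKL94}. That result concerns the integrated error, and the pointwise version is false. If the labels are fair coins independent of the points, then $\gamma_i=1/2$, while $\hat\gamma_i=1$ with probability at least $2^{-k_n}=e^{-o(n)}$. Our proof only needs $d_n\to0$.

\section{Consistency of CB-AdaBoost}\label{sec:consistency}
The error probability of a classifier $g$ is $L(g)=P(g(X)\ne Z)=\frac12(1-\E[\mu(X)g(X)])$, where the training data are held fixed. If $L^*$ denotes the Bayes risk, it follows that
\begin{equation}\label{eq:bayes}
L(g)-L^*=\E\big[|\mu(X)|\,I(\mu(X)g(X)<0)\big].
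\end{equation}
The exponential risk is $R(f)=\E e^{-Zf(X)}=\E\,\ell(\mu(X),f(X))$. Its infimum over measurable functions is $R^*=\E\sqrt{1-\mu(X)^2}$.

\medskip\noindent{\bf Proposition 4}. {\em Let $\cH$ have VC dimension $V<\infty$, and suppose that $\lim_{\lambda\to\infty}\inf_{f\in\cF_\lambda}R(f)=R^*$. Let
\[
k_n\to\infty,\quad \frac{k_n}{n}\to0,\quad t_n\to\infty,\quad \frac{t_n\ln n}{n}\to0.
\]
Then the classifier $g_n=\sign(f_{t_n})$ computed by CB-AdaBoost from the first $n$ instances satisfies $L(g_n)\to L^*$ almost surely.}

\medskip
The choice $t_n=\lfloor n^{1-a}\rfloor$, for any $a\in(0,1)$, gives Proposition~4 of \cite{XLZD}. Nothing further is assumed about the distribution. In particular, it may have atoms, and $L^*$ may be zero. The three steps of the proof are in the Appendix, followed by a discussion of the conventions of Section~\ref{sec:review}.

\section{Conclusion}\label{sec:conclusion}
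Consistency of CB-AdaBoost follows from a comparison with the Bayes rule on the training points and one VC bound. The nearest neighbors enter only through $d_n\to0$, so any other confidence estimate with this property can be used.

The argument has two limits.
\begin{itemize}
\item It does not cover ordinary AdaBoost with noisy labels. There $\hat\mu_i=y_i$, and $d_n$ does not tend to zero.
\item Like the theorem of \cite{XLZD}, it does not cover the preliminary noise filter used in the experiments of that paper.
\end{itemize}
A natural next step is to check whether the filter preserves the property $d_n\to0$.

\section{Appendix}
\noindent{\bf Proof of Proposition 4}. Let $P_X$ be the law of $X$, and let $P_n$ be the empirical measure of $x_1,\dots,x_n$.

\smallskip\noindent{\em Step 1: the excess loss on the sample vanishes.} Put
\[
\Delta_n=\frac1n\sum_{i}\Delta(\hat\mu_i,f_{t_n}(x_i))
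=\hat R(f_{t_n})-\frac1n\sum_{i}\sqrt{1-\hat\mu_i^2}.
\]
Fix $\lambda$ and $\bar f\in\cF_\lambda$. Replacing each $\hat\mu_i$ by $\mu(x_i)$ changes $\hat R(\bar f)$ by at most $d_n\sinh\lambda$. It changes the last average by at most $\sqrt{2d_n}$, because $|\sqrt{1-u^2}-\sqrt{1-v^2}|\le\sqrt{2|u-v|}$. By Propositions 1 and 3 and the strong law,
\[
\limsup_n\Delta_n\le R(\bar f)-R^*\quad\text{a.s.}
\]
Applying this to countably many $\bar f$ whose risks approach $R^*$ gives $\Delta_n\to0$ almost surely.

\smallskip\noindent{\em Step 2: agreement with the Bayes rule on the sample.} Fix $\delta>0$ and let $A_n=\{x:\mu(x)g_n(x)<-\delta\}$. At each $x_i\in A_n$, apply (\ref{eq:cal}) with $u=\mu(x_i)$, $v=\hat\mu_i$ and $s=f_{t_n}(x_i)$. Averaging and using the Cauchy--Schwarz inequality, we get
\[
\delta P_n(A_n)\le d_n+\sqrt{2\Delta_n}\longrightarrow0\quad\text{a.s.}
\]

\smallskip\noindent{\em Step 3: transfer to the true distribution.} The set $A_n$ belongs to the nonrandom class of sets $\{\mu\cdot\sign(f)<-\delta\}$, where $f$ is a linear combination of $t_n$ members of $\cH$. On any $n$ points, (F2) leaves at most $(n+1)^{Vt_n}$ choices for the values of these members. For each choice it leaves at most $(n+1)^{t_n}$ patterns of $\sign(f)$. The class thus produces at most $(n+1)^{(V+1)t_n}=e^{o(n)}$ patterns. By (F3) and the Borel--Cantelli lemma, $P_X(A_n)-P_n(A_n)\to0$ almost surely. Finally, (\ref{eq:bayes}) gives
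\[
0\le L(g_n)-L^*\le\delta+P_X(A_n)\longrightarrow\delta\quad\text{a.s.}
\]
Taking $\delta=1,\frac12,\frac13,\dots$ finishes the proof. \hfill$\square$

\bigskip
\noindent{\bf Other conventions}. The remarks below are not used in the proof. The first two extend the theorem to other readings of \cite{XLZD}. The third shows that one convention cannot be dropped.

\smallskip\noindent{\em Resampling.} The pseudo-code of \cite{XLZD} implements the choice of $h_t$ by resampling. Instances are drawn with probabilities proportional to $|w_{1i}-w_{2i}|$ and labeled $\sign((w_{1i}-w_{2i})y_i)$. Suppose $h_t$ minimizes the error on $n$ such draws. If $\mathrm{err}(h)$ is the error under the sampling distribution, then $G_t(h)=\sigma(1-2\,\mathrm{err}(h))$, where $\sigma=\frac1n\sum_i|w_{1i}-w_{2i}|\le r_{t-1}\le1$.

Fix $T\ge2$ and apply (F2) and (F3) conditionally on the past. Almost surely, for all large $n$, we have $\max_hG_t(h)\le c_t+1/T$ for all $t\le T$. If the loop is aborted because $c_t<0$ or $\sigma=0$, put $c_s=\beta_s=0$ for $s\ge t$, and this inequality persists. Thus (\ref{eq:gap}) holds with $c_t+1/T$ in place of $c_t$. As $\sum_{t\le T}(c_t+1/T)^2\le4$, Proposition 1 holds with its last term multiplied by $\sqrt2$. For large $n$ we also have $\hat R(f_{t_n})\le\max\{\hat R(f_T),e^{-t_n}\}$. Since $T$ is arbitrary, $\limsup_n[\hat R(f_{t_n})-\hat R(\bar f)]\le0$ almost surely, which is all that Step 1 uses.

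\smallskip\noindent{\em Ties broken by smallest index.} Strong consistency of KNN can depend on the tie-breaking rule \cite{KP24}, but Proposition 3 also holds for this common one. Almost surely, a sample point that is not an atom of $P_X$ occurs only once. For the indices $i$ of such points, the cones alone give the count in Proposition 2. The proof of Proposition 3 then shows that they contribute $o(1)$ to $d_n$. A fixed atom $x$ eventually occurs more than $k_n$ times. The neighbors of each copy are then the first $k_n$ copies, with at most one exchanged. By the strong law, $\hat\mu_i\to\mu(x)$ uniformly over the copies. Finitely many atoms carry all but an arbitrarily small part of the atomic mass, so $d_n\to0$ almost surely.

\smallskip\noindent{\em Signs of the steps.} If only positive steps are allowed and $\cH\ne-\cH$, the theorem can fail. Let $X$ equal $4$ with a small probability $q>0$ and otherwise be uniform on $\{1,2,3\}$, with $\mu=\frac12(1,1,1,-1)$. Let $\cH$ consist of the constant $1$ and
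\[
\pm(-1,1,1,-1),\quad\pm(1,-1,1,-1),\quad\pm(1,1,-1,1).
\]
With $\tanh b=\frac12$, the minimizer $b(1,1,1,-1)$ of $R$ is a positive combination of these. Let $n\to\infty$ and then $q\to0$. By Proposition 3, the first round selects the constant, $\beta_1\to b$, and $r_1\to\sqrt3/2=R^*$. Since the loss never increases, $f_t(3)\to b$ uniformly in $t\ge1$. Every $h\in\cH$ has $h(3)+h(4)\ge0$, so $f_t(3)+f_t(4)\ge2\beta_1$. For small $q$ and large $n$, therefore, $f_t(4)>0$ in every round and $L(g_n)\ge L^*+q/2$.

\end{document}
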